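# Iterative methods for nonlinear ill-posed problems with $L^\infty$ data: two sharp thresholds for the discrepancy principle on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonlinear operators $F$ from a bounded closed convex subset of $\ell^p$, $2\le p<\infty$, to $\ell^\infty$ that have a bounded continuous derivative and satisfy a tangential cone condition with constant $\eta\in(0,1)$. To reach the residual $\tau\delta$ at noise level $\delta$, Kaltenbacher, Schöpfer and Schuster assume $\tau>\tau_1=(1+\eta)/(1-\eta)$ for their Landweber iteration. For their Gauss–Newton method they assume $\tau>\tau_2=(1+\eta)/(1-3\eta)$, where $\tau_2=\infty$ if $\eta\ge1/3$. We show that both numbers are thresholds for all methods that evaluate $F$ and $F'$, randomized ones included. For small $\delta$, the optimal worst-case number of steps is infinite if $\tau\le\tau_1$, of order $\delta^{-p}$ if $\tau_1<\tau\le\tau_2$, and logarithmic if $\tau>\tau_2$. In the last case we determine it up to an additive constant. For $\tau<\tau_1+2\eta$ the lower bounds hold for operators defined on the whole space. The remaining ones use solutions on the boundary of the domain.

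## 1 Introduction

We study the number of steps needed to solve an equation

$$F(x)=y,\qquad F:D\subseteq X\to Y,$$

between Banach spaces from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. The nonlinearity is restricted by the tangential cone condition

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\,\|F(\bar x)-F(x)\|,\qquad x,\bar x\in D, \tag{1}$$

with $0<\eta<1$. The iterates $x_k$ are stopped by the discrepancy principle

$$k_*=\min\{k\ge0:\ \|F(x_k)-y^\delta\|\le\tau\delta\},\qquad 1<\tau<\infty. \tag{2}$$

For the Landweber iteration in Hilbert spaces this framework goes back to Hanke, Neubauer and Scherzer [6], and Hanke [5] later reduced the admissible size of $\tau$. Kaltenbacher, Schöpfer and Schuster [10] treated arbitrary data spaces $Y$. Put

$$\tau_1=\frac{1+\eta}{1-\eta},\qquad \tau_2=\begin{cases}\dfrac{1+\eta}{1-3\eta},&\eta<1/3,\\[1ex] \infty,&\eta\ge1/3,\end{cases}\qquad \kappa=\frac{2\eta}{1-\eta}.$$

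Their condition (14) for a Landweber type iteration is $\tau>\tau_1$, and their estimate (16) gives $k_*=O(\delta^{-p})$ in a $p$-convex space $X$. Their condition (21) for the iteratively regularized Gauss–Newton method (IRGNM) can be met exactly when $\tau>\tau_2$, and then the residuals decay geometrically. The restriction $\eta<1/3$ recurs in [9], where the contraction factor $\kappa$ is obtained for an Ivanov type method. The condition $\tau>\tau_2$ recurs in [8].

Lower bounds valid for all methods are classical in optimization [11, 3, 2]. They have recently been proved for Gauss–Newton type methods on Euclidean systems with Lipschitz Jacobian [13], and for fixed point methods that use derivatives [7]. These results do not involve (1) or noisy data. We know of no published result that decides whether $\tau_1$, $\tau_2$ and $1/3$ are features of the problem or only of the proofs.

We decide this for $X=\ell^p$, $2\le p<\infty$, $Y=\ell^\infty$, bounded closed convex domains, and operators with a bounded continuous derivative. The optimal worst-case stopping index $N(\delta)$ satisfies, as $\delta\to0$,

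$$N(\delta)\ \begin{cases}=\infty,&\tau\le\tau_1,\\ \asymp\delta^{-p},&\tau_1<\tau\le\tau_2,\\ =\log(1/\delta)/\log(1/\kappa)+O(1),&\tau>\tau_2.\end{cases}$$

Thus the cost jumps from logarithmic to polynomial exactly where the hypothesis of [10] for the IRGNM ends, however small $\eta$ is. The upper bounds follow from known arguments, and the contribution of this article is the lower bounds.

Section 2 fixes the setting and provides the upper bounds and a lemma on hiding the solution. Section 3 treats $\tau_1$, with operators defined on the whole space. Section 4 treats $\tau_2$ and contains the main theorem. In Section 5 we pass to Lebesgue spaces and show that the exact value $\tau_2$ depends on allowing constraints.

## 2 Mathematical setup

Until Section 5 we let $X=\ell^p$ with $2\le p<\infty$ and $Y=\ell^\infty$. The conjugate exponent of $p$ is $p'$, and $B_\rho$ is the closed ball of radius $\rho$ around $0$ in $X$.

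### 2.1 Problems and iterative methods

A problem $(D,F,y^\delta)$ is *admissible* if

- $D$ is bounded, closed and convex, and $0\in D$;
- $F$ has a continuous derivative $F':D\to\mathcal L(X,Y)$ relative to $D$, with $\|F'(x)\|\le1$, and (1) holds;
- some $x^\dagger\in D\cap B_1$ satisfies $\|F(x^\dagger)-y^\delta\|\le\delta$.

A *method* is given $D$, $y^\delta$, $\delta$, $\eta$, $\tau$ and a random seed. It chooses $x_k\in D$ as a measurable function of the seed and of the pairs $(F(x_j),F'(x_j))$, $j<k$. It receives the whole operator $F'(x_j)$, and all other computations are free.

We define $N(\delta)$ as the least $n$ for which some method achieves $k_*\le n$ with probability at least $1/2$ on every admissible problem. If there is no such $n$, we set $N(\delta)=\infty$.

### 2.2 Bregman projections and upper bounds

Let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$. As $X$ is $p$-convex, there is $c_p>0$ with

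$$\Delta_p(x,\bar x):=\tfrac1p\|\bar x\|^p-\tfrac1p\|x\|^p-\langle J_p(x),\bar x-x\rangle\ge c_p\|\bar x-x\|^p$$

for all $x,\bar x$, see [12] and [10, (8)]. Write $r_k=\|F(x_k)-y^\delta\|$ and

$$C_k=\{x\in D:\ \|F(x_k)-y^\delta+F'(x_k)(x-x_k)\|\le\eta r_k+(1+\eta)\delta\}.$$

Starting from $x_0=0$, let $x_{k+1}$ minimize $\Delta_p(x_k,\cdot)$ over $C_k$. This is a Levenberg–Marquardt step in the spirit of [4], written as a Bregman projection [1]. It inherits the estimates for both methods of [10].

**Proposition 1.** *Let $\tau>\tau_1$ and $\delta\ge0$. On every admissible problem this iteration satisfies*

$$r_{k+1}\le\kappa r_k+\tau_1\delta\quad(k<k_*),\qquad \sum_{k<k_*}(r_k-\tau_1\delta)^p\le\frac1{p\,c_p(1-\eta)^p}. \tag{3}$$

*For $\delta>0$ it follows that $k_*\le C\,((\tau-\tau_1)\delta)^{-p}$ with $C=C(p,\eta)$. If $\tau>\tau_2$, then $k_*\le\log(1/\delta)/\log(1/\kappa)+O(1)$ as $\delta\to0$.*

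*Proof.* By (1), the closed convex set $C_k$ contains $x^\dagger$, and

$$r_{k+1}\le\eta r_k+(1+\eta)\delta+\eta(r_k+r_{k+1}).$$

This is the first inequality. The optimality condition for $x_{k+1}$ gives

$$\Delta_p(x_{k+1},x^\dagger)+\Delta_p(x_k,x_{k+1})\le\Delta_p(x_k,x^\dagger).$$

Moreover $\|x_{k+1}-x_k\|\ge\|F'(x_k)(x_{k+1}-x_k)\|\ge(1-\eta)(r_k-\tau_1\delta)$. Summing and using $\Delta_p(0,x^\dagger)\le1/p$ yields the second inequality.

Finally let $\tau>\tau_2$. Then $\tau_1=(1-\kappa)\tau_2$ and $r_0\le1+\delta$, so $r_k\le\tau_2\delta+\kappa^k$ for $k\le k_*$. □

### 2.3 Hiding the solution in a tree

Fix a depth $n\in\mathbb N\cup\{\infty\}$ and a radius $\rho>0$. For the integers $1\le i\le n$ fix numbers $\alpha_i,\vartheta_i>0$, and choose integers

$$m_i\ge\max\{2,\ i\,2^{i+2}(\rho/(\alpha_i\vartheta_i))^p\}.$$

A *branch* is a sequence $\beta=(\beta_i)$ with $\beta_i\in\{1,\dots,m_i\}$. Its initial segment $\beta|i$ of length $i$ is a *node* of level $i$, and $\emptyset$ is the root. We assign distinct coordinates of $X$ to the nodes $\nu\neq\emptyset$ and put

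$$z_\nu(x)=x_\nu/\alpha_i\quad\text{for $\nu$ of level }i,\qquad z_\emptyset=1.$$

For a distinguished branch $\sigma$ we abbreviate $\xi_i=z_{\sigma|i}(x)$. The vector $x^\sigma$ has the entry $\alpha_i$ at $\sigma|i$ for each $i\ge1$ and vanishes elsewhere.

We say that $x$ *misses $\sigma$ beyond level $k$* if $|\xi_i|<\vartheta_i$ for all $i>k$. A family $(F_\sigma)$ on a common domain $D\subseteq B_\rho$ is a *chain* if, for every $k<n$, the pair $(F_\sigma(x),F_\sigma'(x))$ at such points is a function $O_k(x,\sigma|(k+1))$ of $x$ and $\sigma|(k+1)$ alone. The following lemma is a version of the standard zero-chain argument, cf. [11, 2].

**Lemma 1.** *Let $(F_\sigma)$ be a chain and $y^\delta=0$. For every method there is a branch $\sigma$ such that, on $F_\sigma$ and with probability at least $3/4$, the iterate $x_k$ misses $\sigma$ beyond level $k$ for all $k<n$.*

*Proof.* Fix the seed and draw the $\sigma_i$ independently and uniformly. Extend $O_k$ by zero where it is undefined. Let $\tilde x_k$ be the iterates obtained when step $j$ is answered by $O_j(\tilde x_j,\sigma|(j+1))$. Then $\tilde x_k$ depends only on $\sigma|k$.

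At most $(\rho/(\alpha_i\vartheta_i))^p$ nodes of level $i$ satisfy $|z_\nu(\tilde x_k)|\ge\vartheta_i$. For $i>k$, the probability that $\sigma|i$ is one of them is therefore at most $2^{-i-2}/i$. The sum over all pairs $k<i$ is at most $1/4$. Outside these events, induction shows that all answers are the true ones, so $x_k=\tilde x_k$. Averaging over the seed and applying Fubini's theorem gives the required $\sigma$. □

Given two points $x,\bar x$, we mark quantities evaluated at $\bar x$ by a bar and write $\Delta g=\bar g-g$. The *remainder* of $g$ is $\Delta g-g'(x)(\bar x-x)$.

## 3 Sharpness of the condition for the Landweber type iteration

**Theorem 1.** *Let $0<\delta\le1/(16\tau_1)$.*

*(i) If $\tau\le\tau_1$, then $N(\delta)=\infty$.*

*(ii) If $\tau_1<\tau<\tau_1+2\eta$, then $N(\delta)\ge\big(\eta/(8(\tau-\tau_1)\delta)\big)^p-1$.*

*Both assertions remain true if we only admit $D=B_\rho$ for a fixed $\rho\ge1$, solutions in $B_{1/2}$, and $C^\infty$ operators that satisfy (1) and $\|F'\|\le1$ on all of $X$.*

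*Proof.* Let $\max\{0,(\tau-\tau_1)\delta\}<\varepsilon\le2\eta\delta$ and $n=\lfloor(\eta/(8\varepsilon))^p\rfloor\ge1$. It suffices to prove $N(\delta)\ge n$, since both assertions follow as $\varepsilon$ decreases to its lower limit.

Choose $a\in(\delta,\tau_1\delta)$ with $a+\varepsilon>\tau\delta$, and put $b=a-\delta$. The inequality $a<\tau_1\delta$ means $(1+\eta)b<2\eta a$. Hence there is $\vartheta\in(0,1/5)$ such that, with $M=1+2\vartheta$,

$$bM\le\eta(2a-bM),\qquad a+\varepsilon\big(1-(4n+2)\vartheta\big)>\tau\delta. \tag{4}$$

Since $M(1-\vartheta)>1$, there is a convex $\psi\in C^\infty(\mathbb R)$ with $\psi=0$ on $(-\infty,\vartheta]$, $\psi(1)=1$ and $0\le\psi'\le M$. Let $H$ be the convolution of

$$\xi\mapsto\max_{1\le i\le n}(1-\xi_i-4i\vartheta)$$

with a smooth probability density supported in $[-\vartheta,\vartheta]^n$. Such shifted maxima are a classical device [11, 3]. The function $H$ is convex, and $-\nabla H$ is everywhere a convex combination of the coordinate vectors.

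Take the tree of depth $n$ with $\vartheta_i=\vartheta$, $\alpha_n=1/4$ and $\alpha_i=n^{-1/p}/4$ for $i<n$. Then $\|x^\sigma\|\le1/2$. Let $F_\sigma$ have the finitely many components

$$\begin{aligned}
f&=a-b\psi(\xi_n)+\varepsilon H(\xi_1,\dots,\xi_n),\\
g_\sigma&=a(1-2\xi_n)+b\psi(\xi_n),\\
g_\beta&=a(1-2z_\beta)-b\psi(\xi_n)&&\text{for branches }\beta\ne\sigma,\\
q_{\nu\nu'}&=(\varepsilon/\eta)\big(z_\nu-z_{\nu'}-\tfrac12\big)&&\text{for $\nu\ne\emptyset$ a proper ancestor of }\nu'.
\end{aligned}$$

*Size of $F_\sigma(x^\sigma)$ and $F_\sigma'$.* At $x^\sigma$ we have $-1\le H\le0$ and $z_\nu-z_{\nu'}\in\{0,1\}$. Since $\varepsilon\le2\eta\delta$, every component has modulus at most $\delta$ there. By (4), $bM\le a\le1/16$. The derivatives of the components $f$, $g$ and $q$ thus have norms at most $4a+4\varepsilon n^{1/p}$, $12a$ and $8\varepsilon n^{1/p}/\eta$, respectively. None of these exceeds $1$.

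*The cone condition.* Let $x,\bar x\in X$. By convexity and the bounds on the derivatives, the remainders of $\psi(\xi_n)$ and $H$ satisfy

$$0\le R_\psi\le M|\Delta\xi_n|,\qquad 0\le R_H\le\max_{1\le i,i'\le n}(\Delta\xi_i-\Delta\xi_{i'}).$$

As $|\Delta g_\sigma|\ge(2a-bM)|\Delta\xi_n|$, (4) gives $bR_\psi\le\eta\|\Delta F_\sigma\|$. The components $q$ give $\varepsilon R_H\le\eta\|\Delta F_\sigma\|$. The remainders of the components of $F_\sigma$ are $\varepsilon R_H-bR_\psi$, $\pm bR_\psi$ and $0$. Since $R_\psi$ and $R_H$ are both nonnegative, (1) follows.

*The chain property.* Let $x$ miss $\sigma$ beyond level $k<n$. Near $x$ we have $\psi(\xi_n)=0$. In the convolution defining $H$, the terms with $i>k+1$ are smaller than the term $i=k+1$ and can be omitted. So $(F_\sigma)$ is a chain. The term $i=k+1$ also shows $H\ge1-(4n+2)\vartheta$, whence $f(x)>\tau\delta$ by (4).

By Lemma 1, every method has $k_*\ge n$ with probability at least $3/4$ on some $F_\sigma$. □

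For large $\rho$ the Landweber iteration of [10] applies to these operators, and [10, (16)] gives $k_*\le C((\tau-\tau_1)\delta)^{-p}$. In the range (ii) it therefore has the optimal order in both $\delta$ and $\tau-\tau_1$.

## 4 Sharpness of the condition for the IRGNM

To reach $\tau_2$ we take as domain the set of flows of mass at most one on the tree. For each branch, the operator records where the flow leaves it. Beyond the levels at which the flow has found $\sigma$, these records carry the same factor

$$\lambda=\frac{1-\eta}2$$

on all competing branches. As the flow advances along $\sigma$, the factor rises to $1$ on $\sigma$ and falls to $0$ on the others. This value of $\lambda$ balances the two resulting linearization errors. Note that $1-\lambda=\lambda+\eta$ and $\lambda\kappa=\eta$.

**Proposition 2.** *Assume that either*

- *$n<\infty$, $\delta>0$ and $b_0\ge\dots\ge b_{n-1}>b_n=0$, or*
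- *$n=\infty$, $\delta=0$ and $(b_i)_{i\ge0}\in\ell^p$ is positive and nonincreasing.*

*Suppose that*

$$\lambda b_{i+1}<\eta(b_i+2\delta)\qquad(0\le i<n). \tag{5}$$

*Put $a_i=\delta+b_i$ and $A=(\sum_{i=0}^na_i^p)^{1/p}$, and let $0<\gamma<1$. Then there is a chain $(F_\sigma)$ on a closed convex set $D\subseteq B_1$, which contains $0$ and all $x^\sigma$, with the following properties.*

*(a) $\|F_\sigma(x^\sigma)\|\le\delta$. If $\delta=0$, then $x^\sigma$ is the only zero of $F_\sigma$.*

*(b) $\|F_\sigma(x)\|\ge\delta+(1-\gamma)b_k$ whenever $x\in D$ misses $\sigma$ beyond level $k<n$.*

*(c) $F_\sigma$ is continuously differentiable on $D$, and $\|F_\sigma'(x)\|\le C_\eta A$, where $C_\eta$ depends only on $\eta$.*

*(d) $F_\sigma$ satisfies (1).*

*Proof.* The index $i$ runs from $0$ to $n$, and the index $h$ from $1$ to $n$. For a sequence $s$ we write $\operatorname{var}s=\sum_h|s_h-s_{h-1}|$. We will use $\operatorname{var}(st)\le\sup|s|\operatorname{var}t+\sup|t|\operatorname{var}s$.

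**Step 1: Cutoffs and domain.** Since (5) is strict, there are $\varepsilon_h>0$ whose tails $E_i=\sum_{h>i}\varepsilon_h$ satisfy

$$3E_0\le\eta,\qquad(\lambda+3E_i)\,b_{i+1}\le\eta(b_i+2\delta)\quad(i<n). \tag{6}$$

Put $\vartheta_h=\gamma e^{-2/\varepsilon_h}$. Let $\chi$ be smooth with $\chi=0$ on $(-\infty,-2]$, $\chi=1$ on $[0,\infty)$ and $0\le\chi'\le1$. Define $\varphi_h(t)=\chi(\varepsilon_h\log(t/\gamma))$ for $t>0$, and $\varphi_h(t)=0$ otherwise. Then $\varphi_h$ is smooth, vanishes for $t\le\vartheta_h$, equals $1$ for $t\ge\gamma$, and satisfies

$$0\le t\varphi_h'(t)\le\varepsilon_h. \tag{7}$$

Choose $\omega_h\ge1$ with $\sum_h\omega_ha_h^p\le2\sum_ha_h^p$, and with $\omega_h\to\infty$ if $n=\infty$. Set

$$\alpha_h=\frac1{2A}\big(\omega_ha_h^p+a_0^{p-1}(a_{h-1}-a_h)\big)^{1/p}.$$

Then

$$\sum_h\alpha_h^p\le1,\qquad\frac{a_h}{\alpha_h}\le2A\,\omega_h^{-1/p},\qquad\sum_h\Big(\frac{a_{h-1}-a_h}{\alpha_h}\Big)^{p'}\le(2A)^{p'}. \tag{8}$$

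Take the tree of Section 2.3 for these data and $\rho=1$. Let $D$ consist of all $x$ supported on its coordinates such that, for every node $\nu$,

$$z_\nu\ge0,\qquad\sum_{\nu'\text{ child of }\nu}z_{\nu'}\le z_\nu.$$

On each level the $z_\nu$ sum to at most $1$, so $D\subseteq B_1$ by (8). For a branch $\beta$ define

$$\mu_i^\beta=z_{\beta|i}-z_{\beta|(i+1)}\quad(i<n),\qquad\mu_n^\beta=z_\beta\quad\text{if }n<\infty,$$

and write $\mu_i=\mu_i^\sigma$. On $D$ these numbers are nonnegative, and

$$\sum_{i\ge h}\mu_i^\beta\le z_{\beta|h},\qquad\sum_{i<h}\mu_i=1-\xi_h,\qquad\delta\sum_i\mu_i=\delta. \tag{9}$$

**Step 2: Data space and operator.** Let $V=8/(\eta\lambda^2)$, and let $\mathcal S$ be the set of sequences with $\sup|s_i|\le1$ and $\operatorname{var}s\le V$. Let $Z$ consist of the arrays $(y_i^\beta)$ in which $y_i^\beta$ depends only on $\beta|(i+1)$ for $i<n$, and for which

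$$\|y\|=\sup\Big\{\Big|\sum_{i\le l}s_iy_i^\beta\Big|:\ \beta\text{ a branch},\ l<\infty,\ s\in\mathcal S\Big\}$$

is finite. It suffices to use rational $s_0,\dots,s_l$, so this norm is a supremum over countably many linear functionals. We may therefore regard $Z$ isometrically as a subspace of $\ell^\infty$, independently of $\sigma$. Clearly $\|y\|\le\sup_\beta\sum_i|y_i^\beta|$.

Put $w_i=\prod_{h\le i}\varphi_h(\xi_h)$, with $w_0=1$. For a branch $\beta$, let $j$ be the length of its common initial segment with $\sigma$, so that $j=n$ for $\beta=\sigma$. Define

$$F_\sigma(x)_i^\beta=(\delta+b_ic_i^\beta)\,\mu_i^\beta,\qquad c_i^\beta=\begin{cases}\lambda+(1-\lambda)w_i,&i<j,\\ \lambda(1-w_j),&i\ge j.\end{cases} \tag{10}$$

Since $\beta|h=\sigma|h$ for $h\le j$, (9) implies that for all $t_h\ge0$ and all points of $D$

$$\sum_ib_i\mu_i^\beta\sum_{h\le\min\{i,j\}}t_h\le\sum_hb_h\xi_ht_h. \tag{11}$$

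For $v\in X$, the product rule gives

$$|(c_i^\beta)'(x)v|\le\sum_{h\le\min\{i,j\}}w_{h-1}\varphi_h'(\xi_h)\,|v_{\sigma|h}|/\alpha_h .$$

By (11) and (7) we obtain

$$\sum_ib_i\mu_i^\beta\,|(c_i^\beta)'(x)v|\le\sum_hb_h\varepsilon_hw_{h-1}\,|v_{\sigma|h}|/\alpha_h. \tag{12}$$

**Step 3: The chain property, (a) and (b).** Let $x$ miss $\sigma$ beyond level $k<n$. Then $w_i=0$ near $x$ for all $i>k$. For branches with $j>k$, this gives $c_i^\beta=\lambda$ for all $i>k$, whatever the value of $j$. For the other branches, $j$ is determined by $\sigma|(k+1)$, and so are the functions $w_0,\dots,w_k$. Hence $(F_\sigma)$ is a chain.

For the same $x$, let $l\le k+1$ be the first index with $\xi_l<\gamma$. Then $c_i^\sigma=1$ for $i<l$. Testing with $s\equiv1$ on $\sigma$ and using (9) gives

$$\|F_\sigma(x)\|\ge\delta+\sum_{i<l}b_i\mu_i\ge\delta+(1-\gamma)b_k,$$

which is (b).

At $x^\sigma$ all $w_i$ equal $1$. Moreover $\mu_i^\beta$ equals $1$ for $i=j$ and vanishes otherwise. As $c_j^\beta=0$, we get $\|F_\sigma(x^\sigma)\|\le\delta$. If $\delta=0$ and $F_\sigma(x)=0$, then $c_i^\sigma\ge\lambda$ forces $\mu_i=0$ for all $i$. So all $\xi_i$ equal $1$, and $x=x^\sigma$.

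**Step 4: Proof of (c).** Let $\|v\|\le1$ and fix $\beta$. Put $\zeta_h=v_{\beta|h}/\alpha_h$ and $\zeta_0=0$, and also $\zeta_{n+1}=0$ if $n<\infty$. The entrywise derivative of (10) in the direction $v$ is

$$(\delta+b_ic_i^\beta)(\zeta_i-\zeta_{i+1})+b_i\mu_i^\beta\,(c_i^\beta)'(x)v.$$

By (12) and (8), the second part has norm at most $2A$.

For the first part, take $s\in\mathcal S$ and $l<\infty$, and put $t_i=s_i\mathbf 1_{i\le l}\,(\delta+b_ic_i^\beta)/a_i$. The last factor equals $1-(b_i/a_i)(1-c_i^\beta)$. Here $b_i/a_i$ is monotone with values in $[0,1]$, and $\operatorname{var}c^\beta\le2$. Thus $|t_i|\le1$ and $\operatorname{var}t\le V+4$. Summation by parts, Hölder's inequality and (8) give

$$\Big|\sum_it_ia_i(\zeta_i-\zeta_{i+1})\Big|\le\sum_h\big(|t_h-t_{h-1}|\,a_h+|t_{h-1}|(a_{h-1}-a_h)\big)|\zeta_h|\le2A(V+5). \tag{13}$$

So we may take $C_\eta=2(V+6)$.

If $n<\infty$, then $F_\sigma$ is a smooth function of finitely many coordinates. If $n=\infty$, this is true of the truncation $F^L$ that retains the entries with $i\le L$, and $\|F_\sigma-F^L\|\le b_L$ on $D$. For the discarded entries, the sum in (13) runs over $h>L$ only, with $\operatorname{var}t\le V+5$. It tends to zero uniformly by (8) and $\omega_h\to\infty$. Their contribution to (12) is at most $\sum_h\min\{b_h,b_L\}\,\varepsilon_h/\alpha_h$, which also tends to zero. Hence $(F^L)'$ converges in operator norm, uniformly on the convex set $D$. This proves (c).

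**Step 5: An upper bound for the remainder.** Fix $x,\bar x\in D$, and let $R$ be the remainder of $F_\sigma$. Write $\varphi_h$ for $\varphi_h(\xi_h)$, and let $(\cdot)^\pm$ denote positive and negative parts. Put

$$P_h=w_{h-1}(\Delta\varphi_h)^+,\qquad Q_h=w_{h-1}(\Delta\varphi_h)^-,\qquad d_i^\pm=(\Delta w_i)^\pm,$$

$$S=\sum_hb_h\varepsilon_hw_{h-1}|\Delta\xi_h|.$$

We have $\Delta w_i=\sum_{h\le i}w_{h-1}\,\Delta\varphi_h\prod_{h<h'\le i}\bar\varphi_{h'}$ and $P_h\le w_{h-1}-w_h$. Therefore

$$d_i^+\le\sum_{h\le i}P_h,\qquad d_i^-\le\sum_{h\le i}Q_h,\qquad\sum_{h>i}P_h\le w_i. \tag{14}$$

By (7), $|\Delta\varphi_h|\min\{\xi_h,\bar\xi_h\}\le\varepsilon_h|\Delta\xi_h|$. Since the cutoffs are nondecreasing, this yields

$$\sum_hb_h\,(P_h\xi_h+Q_h\bar\xi_h)\le S. \tag{15}$$

The functions $\mu_i^\beta$ are affine, so

$$R_i^\beta=b_i\bar\mu_i^\beta\,\Delta c_i^\beta-b_i\mu_i^\beta\,(c_i^\beta)'(x)(\bar x-x).$$

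From (14) and $1-\lambda=\lambda+\eta\le1$ we get

$$|\Delta c_i^\beta|\le\eta\,d_i^+\mathbf 1_{i<j}+\sum_{h\le\min\{i,j\}}(\lambda P_h+Q_h).$$

Note that $\bar\mu_i^\beta=\bar\mu_i$ for $i<j$. Applying (11) at $\bar x$ and (12) at $x$, we find

$$\|R\|\le\eta\sum_ib_id_i^+\bar\mu_i+\sum_hb_h(\lambda P_h+Q_h)\bar\xi_h+S.$$

By (14) and (11), $\sum_ib_id_i^+\mu_i\le\sum_hb_hP_h\xi_h$. Together with (15) and $\lambda+\eta\le1$, this gives

$$\|R\|\le\eta\sum_ib_id_i^+\Delta\mu_i+\lambda\sum_hb_hP_h\Delta\xi_h+2S.$$

Now define

$$\pi_h=\lambda P_h+3\varepsilon_hw_{h-1}\operatorname{sgn}\Delta\xi_h,\qquad u_i=\eta\delta+\eta b_id_i^+-\sum_{h>i}b_h\pi_h.$$

By (9), $\Delta\xi_h=-\sum_{i<h}\Delta\mu_i$ and $\delta\sum_i\Delta\mu_i=0$. All series converge absolutely, and the last estimate becomes

$$\|R\|\le\sum_iu_i\Delta\mu_i-S. \tag{16}$$

**Step 6: A lower bound for the increment.** Put

$$G_i=\delta+b_i\big(\lambda+(1-\lambda)\max\{w_i,\bar w_i\}\big)\ \ge\ \delta+b_i(w_i+d_i^+).$$

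On the branch $\sigma$ we have

$$(\Delta F_\sigma)_i^\sigma=G_i\Delta\mu_i+(1-\lambda)\,b_i\,(d_i^+\mu_i-d_i^-\bar\mu_i).$$

By (14), (11) and (15), the moduli of the last terms sum to at most $S$. We claim that $s_i=u_i/(\eta G_i)$ defines an element of $\mathcal S$. Testing with $s$ and using (16) then gives

$$\eta\|\Delta F_\sigma\|\ge\sum_iu_i\Delta\mu_i-\eta S\ge\|R\|,$$

which is (d).

To bound $|s_i|$, note that (14) and (6) imply, for $i<n$,

$$-\eta b_iw_i\le\sum_{h>i}b_h\pi_h\le(\lambda+3E_i)\,b_{i+1}w_i\le\eta(b_i+2\delta)w_i.$$

For $i=n<\infty$ the sum is empty. In both cases

$$-\eta(\delta+b_iw_i)\le u_i\le\eta\big(\delta+b_i(w_i+d_i^+)\big),$$

so $|s_i|\le1$.

To bound the variation, write $s_i$ as the product of $a_i/G_i$ and

$$\frac{u_i}{\eta a_i}=\frac\delta{a_i}+\frac{b_i}{a_i}\,d_i^+-\frac1\eta\sum_h\pi_h\,\frac{b_h}{a_i}\mathbf 1_{i<h}. \tag{17}$$

The sequences $w$ and $\bar w$ are monotone, so $\operatorname{var}d^+\le2$. Each sequence $i\mapsto(b_h/a_i)\mathbf 1_{i<h}$ has variation at most $2$, and $\sum_h|\pi_h|\le\lambda+\eta\le1$. Hence (17) has variation at most $4+2/\eta$. Its modulus is at most $G_i/a_i$, and

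$$G_i/a_i=1-(1-\lambda)(b_i/a_i)\big(1-\max\{w_i,\bar w_i\}\big)$$

lies in $[\lambda,1]$ and has variation at most $2$. Altogether

$$\operatorname{var}s\le(4+2/\eta)/\lambda+2/\lambda^2\le V.$$

This proves the claim. □

We can now state the main result.

**Theorem 2.** *Let $X=\ell^p$ with $2\le p<\infty$, $Y=\ell^\infty$, $0<\eta<1$ and $1<\tau<\infty$. For the admissible problems of Section 2.1 and all sufficiently small $\delta>0$, the following holds, with constants depending only on $p$, $\eta$ and $\tau$.*

*(i) If $\tau\le\tau_1$, then $N(\delta)=\infty$.*

*(ii) If $\tau_1<\tau\le\tau_2$, then $N(\delta)\asymp\delta^{-p}$.*

*(iii) If $\tau>\tau_2$, then $N(\delta)=\log(1/\delta)/\log(1/\kappa)+O(1)$.*

*Proof.* Theorem 1 gives (i), and Proposition 1 gives the upper bounds. By Proposition 2 and Lemma 1, we have $N(\delta)\ge n$ as soon as the $b_i$ and $\gamma$ can be chosen so that (5) holds and

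$$C_\eta A\le1,\qquad\delta+(1-\gamma)b_{n-1}>\tau\delta. \tag{18}$$

(ii) The condition $\tau\le\tau_2$ is equivalent to $\lambda(\tau-1)\le\eta(\tau+1)$. Hence

$$b_i=(\tau-1+\eta^i)\,\delta\quad(i<n),\qquad b_n=0,$$

satisfies (5). Since $A\le(n+1)^{1/p}(\tau+1)\delta$, the first condition in (18) holds for $n=\lfloor(C_\eta(\tau+1)\delta)^{-p}\rfloor-1$. The second holds if $\gamma$ is small enough.

(iii) Here $\kappa<1$. Put $B=(1-\kappa)/(2C_\eta)$ and $\gamma=1/2$. Let $n$ be the least integer with $B\kappa^n\le2\tau\delta$, so that $n=\log(1/\delta)/\log(1/\kappa)+O(1)$. Take $b_i=B\kappa^i$ for $i<n$ and $b_n=0$. Then (5) follows from $\lambda\kappa=\eta$ and $\delta>0$. Moreover $A\le1/(2C_\eta)+(n+1)^{1/p}\delta$, so (18) holds for small $\delta$. □

The operators in this proof depend on $\delta$. For exact data, the infinite tree gives a single operator that is hard at every step.

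**Theorem 3.** *Let $X$, $Y$ and $\eta$ be as in Theorem 2. Let $(b_k)_{k\ge0}$ be positive and nonincreasing, with*

$$b_{k+1}<\kappa b_k\quad\text{for all }k,\qquad\sum_kb_k^p\le C_\eta^{-p}.$$

*For every method there is an admissible problem with exact data and a unique solution on which, with probability at least $3/4$,*

$$\|F(x_k)-y\|\ge b_k/2\qquad\text{for all }k\ge0.$$

*Proof.* Apply Proposition 2 with $n=\infty$, $\delta=0$ and $\gamma=1/2$, and then Lemma 1. □

The two conditions on $(b_k)$ correspond to the two estimates in (3). For $\eta<1/3$, no method can guarantee a geometric rate better than $\kappa$. Already at $\eta=1/3$, every strictly decreasing positive sequence in $\ell^p$ is allowed after scaling, for example $b_k=c\,(k+1)^{-1/p}/\log(k+2)$.

## 5 Lebesgue spaces and unconstrained problems

The first parameter identification example of [10] is posed between Lebesgue spaces and permits data in $L^\infty$. The main theorem carries over to these spaces.

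**Corollary 1.** *Let $\Omega\subseteq\mathbb R^d$ be open and nonempty, and let $1<P<\infty$. Theorem 2 holds for $X=L^P(\Omega)$ and $Y=L^\infty(\Omega)$, with $p=\max\{2,P\}$.*

*Proof.* The space $L^P$ is smooth and $p$-convex [12], so Proposition 1 applies.

For the lower bounds we use that $L^\infty$ contains $\ell^\infty$ isometrically and that $L^P$ contains a complemented copy of $\ell^p$. This copy is spanned by disjointly supported functions if $P\ge2$, and by a Rademacher sequence if $P<2$. So there are bounded linear maps $\iota:\ell^p\to L^P$ and $\Pi:L^P\to\ell^p$ with $\Pi\iota=\mathrm{id}$ and $\|\iota\|\le1$. The operators $\|\Pi\|^{-1}F_\sigma\circ\Pi$ on $\iota(D)$ are admissible at noise level $\delta/\|\Pi\|$. A method for them yields a method for the $F_\sigma$ with the same stopping index. □

The solutions in Section 4 lie on the boundary of $D$. The exact value of the second threshold depends on allowing such constraints.

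**Remark 1.** Suppose that (1) and $\|F'\|\le1$ hold on all of $X$. For $x,x',v\in X$ and $t>0$ we have

$$t\|F'(x)v\|\le(1+\eta)\|F(x+tv)-F(x)\|\le\tau_1t\,\|F'(x')v\|+4\|x-x'\|.$$

Letting $t\to\infty$ gives $\|F'(x)v\|\le\tau_1\|F'(x')v\|$.

Put $c=\eta+(1+\eta)/\tau$, and choose $x_1\in C_0$ and $x_{k+2}\in C_k\cap C_{k+1}$. Before the iteration stops, $\|F'(x_k)(x_{k+2}-x_{k+1})\|\le2cr_k$. The mean value inequality gives $\|F(x_{k+2})-F(x_{k+1})\|\le2\tau_1cr_k$, and (1) yields

$$r_{k+2}\le c\,r_{k+1}+2\eta\tau_1c\,r_k.$$

The residuals thus decay geometrically if $c(1+2\eta\tau_1)<1$. For $\eta<1/3$ and $\tau=\tau_2$, the left-hand side equals $1-4\eta^3/(1-\eta)$. So for globally defined operators the logarithmic range extends slightly below $\tau_2$. By Theorem 1 it does not extend below $\tau_1+2\eta$, which equals $\tau_2-O(\eta^2)$ as $\eta\to0$.

## Conclusions

For data in the maximum norm and bounded closed convex domains, the two conditions of [10] on the discrepancy parameter are sharp. The Landweber condition characterizes when any method has a uniform bound on its stopping index. The Gauss–Newton condition, which includes $\eta<1/3$, characterizes when that bound can be logarithmic. Between them, the Landweber order $\delta^{-p}$ cannot be improved by full derivatives, memory or randomization.

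These are worst-case statements over a class with no prescribed modulus of continuity for $F'$, and they do not exclude faster methods for particular identification problems. For globally defined operators we have located the second threshold only to first order in $\eta$. Its exact value remains open.
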